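# A Short Proof of the Row-Sum Bound for Integer Programs with Positive Right-hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimising a non-negative linear cost over $\mathbf{x}\in\mathbb{N}^n$ subject to $A\mathbf{x}\ge\mathbf{b}$, where $A$ is an integer matrix with entries of either sign and $\mathbf{b}$ is a vector of positive integers. A theorem of Jonsson and Thapper states that this problem is approximable within $k$ if all absolute row sums of $A$ are at most $k$. We prove it in a few lines and without case distinctions, by multiplying a fractional optimum by $k$ and rounding down. The proof needs only that the *positive* entries of each row sum to at most $k$.

## 1 Introduction

This note concerns the integer program

$$
\begin{array}{ll}
\text{Minimise} & \mathbf{c}^T\mathbf{x}\\
\text{subject to} & A\mathbf{x}\ge\mathbf{b},\\
& \mathbf{x}\in\mathbb{N}^n,
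\end{array}
\tag{IP}
$$

where $\mathbb{N}=\{0,1,2,\ldots\}$. The input consists of a matrix $A\in\mathbb{Z}^{m\times n}$, a vector $\mathbf{b}$ of positive integers, and a vector $\mathbf{c}$ of non-negative rationals. The *LP-relaxation* allows $\mathbf{x}$ to be any non-negative real vector. A class of such programs is *approximable within* $\rho$ if some polynomial-time algorithm finds, for each feasible instance, a solution costing at most $\rho$ times the optimum.

For a row $\mathbf{a}=(a_1,\ldots,a_n)$ of $A$, write

$$
\|\mathbf{a}\|_1=\sum_{i=1}^n|a_i|,\qquad p(\mathbf{a})=\sum_{i\,:\,a_i>0}a_i .
$$

Given an integer $k\ge1$, the class $(\mathrm{IP})_k$ consists of the instances with $\|\mathbf{a}\|_1\le k$ in every row. The larger class $(\mathrm{IP})_k^+$ consists of those with $p(\mathbf{a})\le k$ in every row, so its negative entries are unrestricted in both number and size.

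The main theorem of Jonsson and Thapper [3, Proposition 1] is that $(\mathrm{IP})_k$ is approximable within $k$. We give a short proof, which applies unchanged to $(\mathrm{IP})_k^+$. The only outside result it uses is that linear programs can be solved in polynomial time.

### 1.1 Previous work

Jonsson and Thapper [3] treat $k=1$ separately. For $k\ge2$, they round a coordinate $x$ of a fractional optimum to $0$ on $[0,1/k)$, to $1$ on $[1/k,2/k)$, and to $\lceil(k-1)x\rceil$ elsewhere. To establish feasibility, they divide the result by $k-1$ and bound the signed error of a coordinate in six cases, determined by a family of intervals. A further case distinction and a counting argument combine these bounds. We know of no other proof for matrices with mixed signs. Our rule, $\lfloor kx\rfloor$, continues the pattern of their first two branches, and this makes the interval analysis unnecessary. It also avoids a difficulty with the cost of their third branch, described in Section 3.

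Scaling and rounding down is an established technique for *covering* programs, in which $A$ is non-negative. It extends Hochbaum's threshold rounding for set cover [2]. The closest precedent for our argument is due to Pritchard and Chakrabarty [8]. They call a covering constraint $\boldsymbol{\alpha}\cdot\mathbf{x}\ge1$ *$\rho$-roundable* if its non-negative solutions remain solutions under $\mathbf{x}\mapsto\lfloor\rho\mathbf{x}\rfloor$, and they observe that $\rho=1+\sum_i\alpha_i$ always works. For the covering instances of $(\mathrm{IP})_k$ this yields the ratio $k+1$, obtained earlier by Bertsimas and Vohra [1].

Thus neither our rounding rule nor the idea of bounding its error by a row sum is new. Our last step, that an integer exceeding $b-1$ is at least $b$, also ends the argument in [3]. What we add is the observation that these ingredients already give the ratio $k$, whatever the signs in $A$.

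## 2 Unbounded domain

**Proposition 1.** *For every integer $k\ge1$, the class $(\mathrm{IP})_k^+$, and hence $(\mathrm{IP})_k$, is approximable within $k$. More precisely, one can in polynomial time either determine that an instance is infeasible, or find a solution costing at most $k$ times the optimum of its LP-relaxation.*

We round a vector $\mathbf{x}$ to $\lfloor k\mathbf{x}\rfloor=(\lfloor kx_1\rfloor,\ldots,\lfloor kx_n\rfloor)^T$. This preserves each constraint:

**Lemma 1.** *Let $k$ and $b$ be positive integers, and let $\mathbf{a}\in\mathbb{Z}^n$ satisfy $p(\mathbf{a})\le k$. Then every $\mathbf{x}\in\mathbb{R}^n$ with $\mathbf{a}\cdot\mathbf{x}\ge b$ satisfies $\mathbf{a}\cdot\lfloor k\mathbf{x}\rfloor\ge b$.*

*Proof.* The coordinates of $\mathbf{r}=k\mathbf{x}-\lfloor k\mathbf{x}\rfloor$ lie in $[0,1)$. Dropping the terms with $a_i<0$ therefore gives $\mathbf{a}\cdot\mathbf{r}\le p(\mathbf{a})\max_i r_i<k$. Hence

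$$
\mathbf{a}\cdot\lfloor k\mathbf{x}\rfloor\;=\;k(\mathbf{a}\cdot\mathbf{x})-\mathbf{a}\cdot\mathbf{r}\;>\;k(b-1)\;\ge\;b-1. \tag{1}
$$

The left-hand side is an integer, so it is at least $b$. $\square$

*Proof (Proposition 1).* Solve the LP-relaxation in polynomial time [5]. If it is infeasible, then so is the integer program. Otherwise its objective is bounded below by $0$, and we obtain a rational optimal solution $\mathbf{x}\ge\mathbf{0}$. Output $\lfloor k\mathbf{x}\rfloor\in\mathbb{N}^n$. This vector satisfies every constraint by Lemma 1. Since $\mathbf{c}\ge\mathbf{0}$, it costs at most $k\,\mathbf{c}^T\mathbf{x}$, and $\mathbf{c}^T\mathbf{x}$ is at most the integer optimum. $\square$

### 2.1 Lower bounds

For completeness, we recall from [3] why the ratio is best possible under the unique games conjecture. Assuming that conjecture, Khot and Regev [6] prove that for all fixed $k\ge2$ and $\varepsilon>0$ it is **NP**-hard to approximate minimum weight vertex cover in $k$-uniform hypergraphs within $k-\varepsilon$.

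Given such a hypergraph, take a variable $x_v$ for each vertex $v$, with the weight of $v$ as its cost, and impose $\sum_{v\in e}x_v\ge1$ for each edge $e$. This is an instance of $(\mathrm{IP})_k$. The indicator vector of a cover is a solution of the same cost. Conversely, the support of a solution is a cover of no greater cost. The hardness therefore passes to $(\mathrm{IP})_k$, and so to $(\mathrm{IP})_k^+$.

Recent preprints state the same hardness of vertex cover without the conjecture, for $k\ge4$ (Karthik C. S. and Minzer [4, Theorem 1.6]) and for $k=2$ (OpenAI [7]). The reduction applies equally to these results. Relative to the LP-relaxation, the factor $k$ is tight unconditionally: minimising $x$ subject to $kx\ge1$ gives fractional optimum $1/k$ and integer optimum $1$.

## 3 Discussion and Future Work

The integer $\lfloor kx\rfloor$ is the largest that a cost guarantee of $k$ per coordinate permits. The rule of [3], as printed in the version we consulted, can exceed it. If $k\ge4$, the interval $2/(k-1)<x<3/k$ is non-empty, and on it that rule returns $3>kx$. For example, take $k=7$ and minimise $x$ subject to $5x\ge2$. The fractional optimum $x=2/5$ is rounded to $3$, whereas $kx=14/5$. So the estimate used in [3], that rounding multiplies the cost by at most $k$, does not hold in general. The theorem itself is correct, by Proposition 1.

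A smaller multiplier suffices when the right-hand sides are large. Let $\mathbf{a}_j$ be the $j$th row of a feasible instance of (IP), and put $p_j=p(\mathbf{a}_j)$. Feasibility forces $p_j\ge1$. With

$$
\rho=1+\max_j\frac{p_j-1}{b_j},
$$

the computation in (1) gives $\mathbf{a}_j\cdot\lfloor\rho\mathbf{x}\rfloor>\rho b_j-p_j\ge b_j-1$ for a fractional optimum $\mathbf{x}$. Thus $\lfloor\rho\mathbf{x}\rfloor$ is feasible and costs at most $\rho$ times the optimum.

Scaling may violate upper bounds on the variables, so our argument does not address the separate results of [3] on bounded domains. Nor does it settle the questions raised there of whether the ratio can be bounded by the number of non-zero entries per row, or in terms of column sums. For the first question, Proposition 1 shows that any obstacle must involve positive coefficients greater than $1$: if there are none, then $p(\mathbf{a})$ is simply the number of positive entries in the row.
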